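# DOUBLE REGULARIZATION BY ERASEMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which convex bodies $B$ every compact set has arbitrarily small neighborhoods that are unchanged by erasement on both sides. This means that the neighborhood is a union of translates of some $\varepsilon B$, and the closure of its complement is a union of translates of $-\varepsilon B$. We prove that this holds for every subanalytic convex body in $\mathbf R^3$, in particular for every semialgebraic or real analytic one. It also holds, in all dimensions, for a class of bodies containing the polytopes and the $\ell_p$ balls. It fails for a centrally symmetric $C^\infty$ body in $\mathbf R^3$ whose curvature is positive at all but two points.

## 1. Introduction

Erasement replaces a closed set $E$ by the closure $E_B$ of the union of the translates of a rounding set $B$ that it contains. Martínez-Legaz and Penot [12] studied this process for a general $B$. It preserves regular sets and, for a smooth $B$, smooths convex ones, but it does nothing to a reentrant corner. They conclude by calling for a double approximation, acting on a set and on its complement.

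Such a process can make both sides regular only if there are enough sets with that property. For the Euclidean ball, every smooth compact domain will do. In the plane, for any convex body, one can round off the corners of a polygon. In higher dimensions the answer is not evident, since a facet, an edge or even a flat point of $B$ does not fit inside a positively curved boundary. The convex and concave parts of the boundary can be repaired with a small copy of $B$. The difficulty lies in the saddles, which cannot be avoided.

We show that the answer is positive for all subanalytic convex bodies in $\mathbf R^3$, with no assumption of smoothness or strict convexity. It is also positive for polytopes and $\ell_p$ balls in every dimension. Analyticity cannot be replaced by smoothness: for a suitable $C^\infty$ strictly convex norm on $\mathbf R^3$, a solid of genus two has no double approximation at all. The case of general subanalytic bodies in dimension four or more is left open.

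Section 2 contains the definitions and a criterion for double regularity. Polytopes and related bodies are treated in section 3 by means of attainable sets. In section 4 we construct saddles adapted to the singularities of a subanalytic body. The counterexample occupies section 5, and comparisons with earlier work are made in the last section.

One may think of a casting and its mould, both to be machined with a tool that can be translated but not turned. The question is whether the shape of the tool, however small it is, can restrict the shapes one is able to approximate.

## 2. Doubly regular sets

A *convex body* is a compact convex subset of $\mathbf R^n$ with nonempty interior. We write $\sigma_B$ for its support function and $B_0$ for the Euclidean unit ball. For a closed set $E$ we put $E^*:=\operatorname{cl}(\mathbf R^n\setminus E)$.

**DEFINITION 2.1.** A closed set $E$ is *doubly $B$-regular* if $E$ is a union of translates of $B$ and $E^*$ is a union of translates of $-B$. Equivalently, $E_B=E$ and $(E^*)_{-B}=E^*$.

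The body $B$ *allows double regularization* if, for every compact set $A$ and every open set $O\supset A$, there are $\varepsilon>0$ and a compact doubly $\varepsilon B$-regular set $E$ with $A\subset\operatorname{int}E$ and $E\subset O$.

These notions are unchanged when $B$ is translated, so we assume $0\in\operatorname{int}B$. A doubly $(B+C)$-regular set is doubly $B$-regular [12, Cor. 2.8]. The boundary of a doubly $\varepsilon B_0$-regular set is a $C^{1,1}$ hypersurface [11].

We use the following consequence of Reshetnyak's theorem on quasiregular maps ([14], [16]).

**(R)** *A proper Lipschitz map of degree one between oriented Riemannian manifolds, whose Jacobian is at least $c>0$ almost everywhere, is a homeomorphism. Its inverse is locally Lipschitz, with a constant depending only on $c$, the dimension and the Lipschitz constant.*

**LEMMA 2.2.** *Let $\Sigma$ be the $C^\infty$ boundary of a compact domain, with outer normal $\nu$. Let $X:\Sigma\to\mathbf R^n$ and $\xi:\Sigma\to B$ be Lipschitz, with $\langle\nu,dX\rangle=0$ a.e. and $\langle\nu,\xi\rangle=\sigma_B(\nu)$. Suppose that, for $|s|\le\varepsilon$, the maps $X_s:=X+s\xi$ satisfy*
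$$|X_s(x)-x|\le\delta,\qquad \det dX_s\ge c>0\quad\text{a.e.}$$
*If $\delta$ is below a threshold depending only on $\Sigma$, then $X(\Sigma)$ bounds a doubly $\varepsilon B$-regular set. Moreover, $X(\Sigma)$ is a normal graph over $\Sigma$ whose height and Lipschitz constant are at most $C(\Sigma)\delta$.*

PROOF. The function $y\mapsto\langle\nu(x),\xi(y)\rangle$ is maximal at $x$. Hence $\langle\nu,d\xi\rangle=0$, and $dX_s$ is indeed an endomorphism of the tangent space.

Let $\pi$ be the nearest point projection onto $\Sigma$. For small $\delta$, (R) shows that the maps $\pi\circ X_s$ are bi-Lipschitz homeomorphisms, uniformly in $s$. Thus
$$X_s(x)=y+f(y,s)\nu(y),\qquad y=\pi(X_s(x)),$$
with $f$ Lipschitz. Differentiating and multiplying by $\nu(x)=\nu(y)+O(\delta)$ gives $|\nabla_yf|=O(\delta)$ and $\langle\nu(x),\nu(y)\rangle\,\partial_sf=\sigma_B(\nu(x))$. Therefore $(x,s)\mapsto X_s(x)$ is bi-Lipschitz onto a shell.

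Let $d$ equal $s$ on $X_s(\Sigma)$, $-\varepsilon$ on the inner side of the shell and $\varepsilon$ on its outer side. This function is Lipschitz, and its gradient is a.e. $0$ or $\nu/\sigma_B(\nu)$. So $d(z+\varepsilon v)\le d(z)+\varepsilon$ for $v\in B$, and $E:=\{d\le0\}$ contains $\{d=-\varepsilon\}+\varepsilon B$. The opposite inclusion follows from $X_s=X_{-\varepsilon}+(s+\varepsilon)\xi$ and $0\in B$. In the same way, $E^*=\{d=\varepsilon\}-\varepsilon B$. ∎

## 3. Rounding by polytopes and related bodies

**DEFINITION 3.1.** A convex body $B\subset\mathbf R^n$ is *of arrangement type* if there are unit vectors $e_1,\dots,e_m$ spanning $\mathbf R^n$ and an integer $k\ge1$ with the following property. On each chamber cut out of the unit sphere by the hyperplanes $e_i^\perp$, the gradient $\nabla\sigma_B(p)$ exists and is a Lipschitz function of the numbers $|\langle p,e_i\rangle|^{1/k}$.

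Polytopes are of this type, the $e_i$ being the directions of the edges. So are the $\ell_p$ balls and the bodies whose support function is $C^{1,1}$ on the sphere. The class is stable under Minkowski sums.

Call a polynomial $f$ *generic* if it is coercive and has finitely many critical points on each coset of each subspace spanned by some of the $e_i$. A *$\delta$-path* is a polygonal path each segment of which has a direction $v\in\{\pm e_i\}$, with $\partial_vf<\delta$ along that segment. Such a path may climb slowly, and its length is unrestricted. The next lemma shows that the climbs cannot accumulate.

**LEMMA 3.2.** *Let $f$ be generic and let $\delta_j\to0_+$. If $\delta_j$-paths stay in a compact set, and their initial and final points converge to $y$ and $z\ne y$, then $f(z)<f(y)$.*

PROOF. Let $L(x)$ be the span of those $e_i$ for which $\partial_{e_i}f(x)=0$. The sets $O_d:=\{\dim L(x)\le d\}$ are open. We argue by induction on $d$, for paths in a compact subset of $O_d$, starting from $O_{-1}=\emptyset$.

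First let the paths lie in a small closed ball $K$ about a point $x$ with $\dim L(x)=d$. Put $L:=L(x)$ and $S:=\{w\in K:L(w)=L\}$. Then $S$ is closed and $K\setminus S\subset O_{d-1}$. Apart from directions in $L$, the paths eventually use only directions $v$ with $\partial_vf\le-c<0$ on $K$. Let $C$ be the closed convex cone generated by $L$ and these directions, and let $\pi$ be the orthogonal projection onto $L^\perp$. Then
$$\langle\nabla f(w),h\rangle\le-c|\pi h|\qquad(w\in S,\ h\in C).\tag{1}$$

We claim that there is no family of distinct points $w(a)\in S$, indexed by an interval, such that
$$w(a')-w(a)\in C,\qquad f(w(a'))\ge f(w(a))\qquad(a<a').\tag{2}$$
Indeed, $S$ is semialgebraic and $\pi$ has finite fibers on it. So $S$ is a finite union of submanifolds on which $\pi$ is an immersion. One of them would contain uncountably many $w(a)$, hence a sequence of them converging to another one. The corresponding differences $h$ satisfy $|h|=O(|\pi h|)$, and Taylor's formula makes (1) and (2) incompatible.

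Suppose that $f(z)>f(y)$. For $f(y)<a<f(z)$, take the first point of the $j$-th path at which $f=a$, and let $w(a)$ be its limit along a fixed free ultrafilter. These points satisfy (2). If $w(a)\notin S$, take a small closed ball about $w(a)$ missing $S$ and $y$. Consider the part of the path from its last entry into this ball up to the chosen point. It starts where $f\le a$, which contradicts the induction hypothesis. Thus all the $w(a)$ lie in $S$, contrary to the claim. We conclude that $f(z)\le f(y)$, and the same holds for subpaths.

If $f(z)=f(y)$, then $f$ takes this value at every limit point of the paths. We repeat the argument with the first points at distance $a$ from $y$, for $0<a<|z-y|$, and reach the same contradiction. This settles the local case.

Now let the paths lie in any compact subset of $O_d$, and let $\rho$ be small. By the local case and compactness, there is $c(\rho)>0$ with this property for large $j$: every subpath running from a point to its first exit from the ball of radius $\rho$ about that point lowers $f$ by at least $c(\rho)$. Cutting the paths into such pieces gives $f(z)\le f(y)+O(\rho)$, hence $f(z)\le f(y)$. For $\rho<|z-y|$, apply this inequality to what remains after the first piece. We get $f(z)\le f(y)-c(\rho)$. ∎

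**THEOREM 3.3.** *Every convex body $B\subset\mathbf R^n$ of arrangement type allows double regularization. The set $E$ can be chosen with a $C^\infty$ boundary carrying a Lipschitz map $\xi:\partial E\to B$ such that $\langle\nu,\xi\rangle=\sigma_B(\nu)$.*

PROOF. We may suppose $O$ bounded. There is a generic polynomial $f$ with $f<0$ on $A$ and $f>1$ off $O$. To obtain it, use the Weierstrass theorem on a large ball and add a high power of a multiple of $|x|^2$. Then perturb the leading form so that it has no nonzero critical point on the complexification of any subspace spanned by some of the $e_i$.

Let $G$ be the set of points attainable from $\{f<0\}$ by $\delta$-paths. It is open and contains $A$. By Lemma 3.2, applied to paths stopped on reaching $\{f=1\}$, we have $G\subset\{f<1\}$ for small $\delta$. Put $g:=1_G*\varphi^k$, where $\varphi\ge0$ is smooth, has small support and satisfies $\int\varphi^k=1$. Let $E:=\{g\ge a\}$ for a regular value $a\in(0,1)$. Then $A\subset\operatorname{int}E$ and $E\subset O$.

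Let $x_0\in\partial E$. Choose a chamber whose closed cone contains $\nabla f(x_0)$, and let $v_i=\pm e_i$ be negative on this chamber. Then $\partial_{v_i}f<\delta$ on a ball about $x_0$, of radius independent of $x_0$ and $\varphi$. On this ball $\mu_i:=\partial_{v_i}1_G$ is a nonnegative measure. If the support of $\varphi$ is small enough, we have $\partial_{v_i}g=\mu_i*\varphi^k\ge0$ near $x_0$. Moreover, by Hölder's inequality,
$$|\nabla\partial_{v_i}g|\le C\,\mu_i*\varphi^{k-1}\le C'(\partial_{v_i}g)^{1-1/k}.$$
So near $x_0$ the normal $\nu=-\nabla g/|\nabla g|$ stays in the closed chamber, and the functions $|\langle\nu,e_i\rangle|^{1/k}$ are Lipschitz.

Composing $\nu$ with the continuous extension of $\nabla\sigma_B$ to this closed chamber gives a suitable $\xi$ near $x_0$. The faces of $B$ are convex, so these local maps can be glued by a partition of unity. Lemma 2.2 now applies with $X=\mathrm{id}$ and $\varepsilon$ small. ∎

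## 4. Rounding by subanalytic bodies

In this section $B$ is a subanalytic convex body in $\mathbf R^3$. The word subanalytic always means globally subanalytic. We use definable choice, curve selection and stratification [8], together with a consequence of Puiseux's theorem with parameters [15].

**(P)** *Let $f(a,s)$ be subanalytic, with a finite limit $f_0(a)$ as $s\to0_+$ for each $a$ in an interval. Then, for all but finitely many $a$, the derivative $\partial_af(a,s)$ exists for small $s$ and tends to $f_0'(a)$.*

For $0\le\eta\le1$, let $H_\eta$ be the gauge of $B^\circ+\eta B_0$, where $B^\circ$ is the polar body. It is the support function of a convex body $B^\eta$, which tends to $B$ as $\eta\to0$. It is subanalytic and locally Lipschitz in $(\eta,p)$. For $\eta>0$ it is $C^{1,1}$ away from $0$, with $|D^2H_\eta|\le C/\eta$ on $S^2$.

Let $G$ be the dense open subanalytic set of pairs $(\eta,p)$, with $\eta>0$, near which $H$ is $C^2$. Hessians will be evaluated only on $G$. For each small $\eta$ this excludes only a null set of points $p$.

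Differentiating $\operatorname{dist}(p/H_\eta(p),B^\circ)=\eta$ gives $\partial_\eta H=-H|\nabla H|$. Hence, along a curve in $G$ with $p$ near $S^2$, the vector $\xi:=\nabla H_\eta(p)$ satisfies
$$\xi'=D^2H_\eta(p)\,(p'+\eta'v)+O(|\eta'|),\qquad v\text{ bounded}.\tag{3}$$

A *chart* at $q\in S^2$ is the plane $q+q^\perp$ with any linear coordinates centered at $q$. We identify positively homogeneous functions with their restrictions to it. Their Hessians annihilate the radial direction of $\mathbf R^3$, so (3) also holds in charts.

**LEMMA 4.1.** *There are a compact subanalytic set $\Gamma\subset S^2$ and a finite set $V\subset\Gamma$ such that $\Gamma\setminus V$ is an analytic curve and the following holds. Suppose that $(\eta_j,p_j)\to(0,q)$, with $q\in S^2\setminus V$, and that $D^2H_{\eta_j}(p_j)$ has unit eigenvectors $n_j$ whose eigenvalues tend to infinity. Then $q\in\Gamma$, and every limit of $(n_j)$ is a unit normal $n$ to $\Gamma$ in $S^2$ at $q$.*

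PROOF. Choose $\Gamma$ of dimension at most one, outside which $H_0$ is $C^2$. Passing to an outer parallel surface of $\partial B^\circ$ does not increase the curvatures. So $D^2H_\eta$ is locally bounded off $\Gamma$, uniformly for small $\eta$.

The regular points of $\Gamma$ at which the assertion fails form a subanalytic set. Suppose it contains an arc $q(a)$. By definable choice there is a subanalytic family $(\eta,p)(a,s)\to(0,q(a))$ along which an eigenvalue tends to infinity, while its eigenvector tends to a vector not orthogonal to $q'(a)$. Apply (P) to $\eta,p,\xi$, and use (3) in the variable $a$. For most $a$, the vector $D^2H_\eta(p)(q'(a)+o(1))$ is then bounded, a contradiction. ∎

In a chart we use polar coordinates $(r,\theta)$ and their frame $(e_r,e_\theta)$. We write $\rho:=r+\eta$ and $N:=D^2H_\eta(p)$.

**LEMMA 4.2.** *For every chart at any point of $S^2$ there are $C$ and $\beta\in(0,1/4]$ such that, with $\lambda:=\rho^\beta+(\eta/\rho)^\beta$, the following hold.*

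(a) *For small $\rho$ there is a vector $\tau$ with $|\tau-e_r|+\rho|N\tau|\le C\lambda^2$.*

(b) *For small $\rho$ one has $|H_\eta(p)-H_\eta(0)-r\partial_rH_\eta(p)|\le C\lambda^2\rho$.*

(c) *The limits of $\theta$ along sequences with $\rho\to0$ and $\rho|N|\to\infty$ form a finite set $\Theta$.*

PROOF. Add the infimum over $\tau$ of the left side of (a) to $\rho^{-1}$ times the left side of (b). This gives a bounded subanalytic function. It suffices to show that it tends to $0$ with $\rho+\eta/\rho$, since a power bound then follows from Puiseux's theorem.

By curve selection we may work along a subanalytic curve, parametrized by $r$, on which $\eta/r\to0$. Puiseux expansions give $\eta'\to0$, $p'-e_r\to0$ and $r\xi'\to0$. By (3), the vector $\tau:=p'+\eta'v$ takes care of (a). The derivative of $H_\eta(p)$ along the curve has the same limit as $\langle\xi,e_r\rangle$. Hence so does $(H_\eta(p)-H_\eta(0))/r$, which takes care of (b).

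Suppose that the subanalytic set $\Theta$ contains an interval. Then there is a subanalytic family $(\eta,p)(a,r)$, with $|p|=r$, such that $\theta\to a$, $\eta\to0$ and $\rho|N|\to\infty$ as $r\to0$. Since $|N|\le C/\eta$, we have $\eta/r\to0$. Apply (P) to $p/r$, $\eta/r$ and $\xi$. By (3), $rN(e_\theta+o(1))$ is bounded for most $a$. By (a), so is $rN(e_r+o(1))$. Thus $rN$ is bounded, a contradiction. ∎

**THEOREM 4.3.** *Every subanalytic convex body $B\subset\mathbf R^3$ allows double regularization. More precisely, every compact domain with $C^1$ boundary can be approximated in the $C^1$ sense by compact domains with $C^{1,1}$ boundary, each doubly $\varepsilon B$-regular for some $\varepsilon>0$.*

PROOF. We replace $B$ by $B+B_0$, so that the $C^{1,1}$ regularity will be automatic. We may assume that the given boundary $\Sigma$ is real analytic. Let $\nu$ be its outer normal and $W:=d\nu$.

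Consider functions on $\Sigma$ that are locally of the form $F\circ\nu$, with $F$ positively homogeneous and $C^{1,1}$. Since $\nu$ is a local diffeomorphism off a null set, $X:=\mathrm{id}+\nabla F\circ\nu$ is well defined. It is Lipschitz and satisfies $\langle\nu,dX\rangle=0$. We shall find such functions $F_\eta$, with uniformly and arbitrarily small gradients, and a number $\varepsilon>0$ *independent of $\eta$*, such that
$$\det\big(I+(D^2F_\eta+sD^2H_\eta)W\big)\ge c>0\quad\text{a.e., for }|s|\le\varepsilon.\tag{4}$$
Lemma 2.2, with $\xi=\nabla H_\eta\circ\nu$, then gives doubly $\varepsilon B^\eta$-regular sets bounded by graphs over $\Sigma$ of small height and slope. As $\eta\to0$, a subsequence of these graphs converges uniformly. The limit bounds a doubly $\varepsilon B$-regular set, as required.

*Step 1: general position.* Rotations act simply transitively on the three-dimensional manifold of orthonormal pairs. The pairs $(\nu(x),v)$ with $\langle W_xv,v\rangle=0$ form a subanalytic set of dimension at most two. Those for which also $\det W_x=0$ form a set of dimension at most one, because $\nu$ takes finitely many values on $\{W=0\}$. The pairs $(q,n)$ of Lemma 4.1 form a curve, with finitely many limit points over $V$.

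After a small generic rotation of $\Sigma$ we may therefore assume the following.

- The points of $V$ are regular values of $\nu$. At their preimages, $\langle Wn,n\rangle\neq0$ for all limiting normals $n$ of $\Gamma$.
- On $\nu^{-1}(\Gamma\setminus V)$, the function $\langle Wn,n\rangle$ has finitely many zeros, and $\det W<0$ at each of them.

Let $Z$ be the finite set consisting of $\nu^{-1}(V)$ and these zeros.

*Step 2: separating the signs at a saddle.* Let $z\in Z$ satisfy $\det W_z<0$. Near $z$ the surface has a local support function $h$, whose Hessian is $W^{-1}$. Choose a chart at $\nu(z)$ in which
$$h=\text{affine}+\tfrac12r^2\sin2\theta+O(r^3).$$
Let $\gamma$ be an arc of $\Gamma$ issuing from the origin, with initial direction $\theta_\gamma$ and unit tangent $\dot\gamma$. For small $r>0$, the number $D^2h(\dot\gamma,\dot\gamma)$ has a constant sign $\varsigma_\gamma$. This sign is opposite to that of $\langle Wn,n\rangle$, since $\det W<0$. We enlarge the set $\Theta$ of Lemma 4.2 to include the directions $\theta_\gamma$.

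Take angles $\theta_i=i\pi/2\pm\delta$ outside $\Theta$, with $\theta_{i+4}=\theta_i+2\pi$, and put $\omega_i:=\theta_{i+1}-\theta_i$. On $[\theta_i,\theta_{i+1}]$ set $\varsigma:=(-1)^i$ and
$$g_0:=\varsigma\,\frac{\omega_i}{\pi}\sin\frac{\pi(\theta-\theta_i)}{\omega_i},\qquad g_1:=\varsigma\,\frac{(\theta-\theta_i)(\theta_{i+1}-\theta)}{\omega_i}.$$
Then $g_1$ is $C^{1,1}$, while $g_0$ is $C^2$ and within $O(\delta)$ of $\frac12\sin2\theta$ in the $C^2$ norm.

We choose the signs $\pm$ so that $\varsigma(\theta_\gamma)=\varsigma_\gamma$ for every $\gamma$. If $\nu(z)\in V$, this is automatic for small $\delta$. Otherwise there are just two arcs, tangent to opposite half-axes, and each prescribes one sign.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$F^0:=\chi(r/r_0)\,r^2\big(g_0-\tfrac12\sin2\theta\big).$$
If $r_0$ and then $\delta$ are small, $D^2(h+F^0)(\dot\gamma,\dot\gamma)$ still has the sign $\varsigma_\gamma$. This is clear wherever $D^2h(\dot\gamma,\dot\gamma)$ is bounded away from $0$, since $D^2F^0=O(\delta)$. In the remaining case $\nu(z)\notin V$ and $r\le r_0$, and
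$$D^2F^0(\dot\gamma,\dot\gamma)=2g_0(\theta_\gamma)+O(\delta r),\qquad \varsigma_\gamma g_0(\theta_\gamma)\ge\delta/2.$$

Do this at each saddle in $Z$, and extend $F^0$ by zero. The symmetric operator $W_1:=W(I+D^2F^0W)^{-1}$ is continuous off $Z$. On $\nu^{-1}(\Gamma)\setminus Z$, the number $\langle W_1n,n\rangle$ is nonzero and has the sign of $\langle Wn,n\rangle$.

*Step 3: the functions $F_\eta$.* Choose a smooth function $\varphi$ with values in $[-1,1]$, defined off the saddles in $Z$ and locally a function of $\nu$, with these properties.

- Near each point of $\nu^{-1}(\Gamma)\setminus Z$, it is constant and equal to the sign of $\langle Wn,n\rangle$.
- Near each point of $Z$ where $W$ is definite, it equals the sign of $W$.
- Near each saddle in $Z$, it depends only on $\theta$. It equals $-\varsigma$ on a closed neighborhood $\Theta'$ of $\Theta$ that avoids the $\theta_i$.

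These requirements are compatible by Step 2. Away from $Z$, multiply the locally constant sign by a cutoff in $\nu$ supported close to $\Gamma$. Near $Z$ every function is a function of $\nu$, so a partition of unity completes the construction.

Put $F_\eta:=F^0+tF^1_\eta$ and $\varepsilon:=t\kappa$, where $t,\kappa\in(0,1]$ will be chosen below. We take $F^1_\eta:=\kappa\varphi H_\eta$, except in the charts of Step 2, where
$$F^1_\eta:=\chi(r/r_0)R(r)g_1(\theta)+\kappa\varphi\,\big(1-\chi(r/\eta)\big)\big(H_\eta-\chi(r/r_0)H_\eta(0)\big).$$
Here $R$ is defined by $R''=\lambda/\rho$ and $R(0)=R'(0)=0$. The function $R''$ decreases, and $R'$ is comparable to $r/\rho$. Hence, with constants independent of $\eta$,
$$1\le rR'/R\le2,\qquad R/r^2\asymp1/\rho,\qquad \lambda/(2\rho)\le(R/r)'\le C/\rho.\tag{5}$$
Each $F_\eta$ is $C^{1,1}$, and $\nabla F^1_\eta$ is bounded uniformly in $\eta$. So $\nabla F_\eta$ is as small as we wish, if $\delta$ and then $t$ are small.

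*Step 4: proof of (4) near a saddle in $Z$.* Let $T$ be the Hessian of $h+F_\eta+sH_\eta$ in the chart. We show that $\det T\le-c$ for $r\le r_1$ and $\eta\le r_1/2$, with $r_1$ and $\kappa$ independent of $t$ and $\eta$.

In the frame $(e_r,e_\theta)$, the Hessian of a product $R(r)g(\theta)$ has entries
$$rr:\ R''g,\qquad r\theta:\ (R/r)'g',\qquad \theta\theta:\ R'g/r+Rg''/r^2.$$
Let $d$ be the distance from $\theta$ to the $\theta_i$. Put $P:=1+t\lambda/\rho$ and $Q:=1+t/\rho$, so that $\lambda Q/2\le P\le2Q$. Since $\omega_i$ is close to $\pi/2$, we have
$$\varsigma(g_0''+2g_0)\le-cd,\qquad \varsigma(g_1''+2g_1)\le-2/\omega_i+\omega_i/2\le-c.$$
By (5), the Hessian $T^0$ of $r^2g_0+tRg_1$ is $O(Q)$ and satisfies
$$\varsigma T^0_{rr}\ge cdP,\qquad \varsigma T^0_{\theta\theta}\le-c(d+t/\rho),\qquad |T^0_{r\theta}|\ge cP\ \text{ if }d\le1/10.\tag{6}$$

Call a matrix *slight* if its $\theta\theta$ entry is $O(1/\rho)$ and its other entries are $O(\lambda^2/\rho)$. Put $\tilde\varphi:=\varphi\,(1-\chi(r/\eta))$. The Hessian of $\tilde\varphi\,(H_\eta-H_\eta(0))$ differs from $\tilde\varphi N$ by a slight matrix. For $r\le2\eta$ this holds because $\lambda$ is bounded below. For $r\ge2\eta$ the difference is $O(1/\rho)$, its $rr$ entry vanishes, and its $r\theta$ entry is
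$$\varphi'\,\big(r\partial_rH_\eta-H_\eta+H_\eta(0)\big)/r^2,$$
to which Lemma 4.2(b) applies. Thus
$$T=T^0+O(r)+t\kappa\,(\text{slight})+aN,\qquad a:=t\kappa\tilde\varphi+s,\quad|a|\le2t\kappa.$$
For small $\kappa$, the $\theta\theta$ entry of the slight term can be absorbed in $T^0$ without affecting (6). Its other entries and the term $O(r)$ form an error of size
$$O\big((\kappa+\rho^{1/2})\lambda^2Q\big).\tag{7}$$

Suppose first that $\rho|N|>C_0$, where $C_0$ is large and $r_1$ is small. Then $\theta\in\Theta'$. Since $|N|\le C/\eta$, we also have $r\ge2\eta$, and $\lambda$ is as small as we wish. So $d$ is bounded below and $\varsigma a\le0$. As $N\ge0$, it follows that $\varsigma T(e_\theta,e_\theta)\le-c'Q$. For the vector $\tau$ of Lemma 4.2(a),
$$\varsigma T(\tau,\tau)\ge c'P-C\lambda^2Q\ge c'P/2.$$
Hence $T$ has eigenvalues of opposite signs, both bounded away from zero.

Now fix $C_0$ and suppose that $\rho|N|\le C_0$. By Lemma 4.2(a), $N$ is itself slight, so $aN$ can be included in the slight term. By (6), $\det T^0\le-cP^2$. The error (7) changes the determinant by $O((\kappa+\rho^{1/2})P^2)$. Taking $\kappa$ and $r_1$ small completes this step.

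*Step 5: proof of (4) elsewhere.* Put $a:=t\kappa\varphi+s$. Near a point of $Z$ where $W$ is definite, $aW$ and $D^2H_\eta$ are positive semidefinite. The determinant in (4) is then at least $1$.

There remains a compact set disjoint from $Z$. On it, the matrix in (4) equals
$$\big(I+O(t)+aD^2H_\eta W_1\big)\big(I+D^2F^0W\big),$$
and the second factor is close to $I$. Away from $\nu^{-1}(\Gamma)$, the first factor is $I+O(t)$.

Near a point of $\nu^{-1}(\Gamma)$, Lemma 4.1 gives $D^2H_\eta=\mu\,n'\otimes n'+O(1)$ for small $\eta$, with $\mu\ge0$ and $n'$ as close to $n$ as we wish. The determinant of the first factor is then
$$(1+O(t))\big(1+a\mu(\langle W_1n',n'\rangle+O(t))\big).$$
This is at least $1/2$ for small $t$, because $a$ is zero or has the sign of $\langle W_1n,n\rangle\ne0$. By compactness, one value of $t$ works everywhere for all small $\eta$. This proves (4). ∎

## 5. A smooth rounding set for which the process fails

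We shall show that a small patch of $\partial B$ can force every saddle with the same normals to have an arbitrarily large area.

Here a *kernel* is a $C^\infty$ function on $\mathbf R^2$ with positive definite Hessian. We write $D$ for the open unit disc, $|U|$ for area, and $q(\xi):=|\xi|^2/2$.

**DEFINITION 5.1.** Let $b$ be a kernel and $\Omega$ an open ellipse. A *$b$-sheet over $\Omega$* is a continuous proper map $\xi:U\to\Omega$, with $U\subset\mathbf R^2$ open, such that $\nabla b\circ\xi$ is locally a gradient and
$$b(\xi(x))+b(\xi(y))\le b(c+w)+b(c-w)\tag{8}$$
for all $x,y\in U$ with $c\pm w\in\Omega$. Here $c:=(\xi(x)+\xi(y))/2$ and $w:=(y-x)/2$. We denote by $\mathcal A(b,\Omega)$ the infimum of $|U|/|\Omega|$ over the sheets of negative degree.

This number depends only on $b|_\Omega$. It is unchanged by affine changes of variable, by adding an affine function to $b$, and by multiplying $b$ by a positive constant.

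**LEMMA 5.2.** *Let kernels $b_j$ converge locally uniformly to a kernel $b$. Let $\xi_j:U_j\to\Omega$ be $b_j$-sheets of negative degree with bounded areas. After translations of the domains, a subsequence converges locally uniformly to a $b$-sheet $\xi:U\to\Omega$ of negative degree, and every compact subset of $U$ eventually lies in $U_j$. In particular, $\mathcal A(\cdot,\Omega)$ is lower semicontinuous.*

PROOF. Let $K\subset\Omega$ be compact and let $0<\eta<\operatorname{dist}(K,\partial\Omega)$. There is $\rho>0$ with the following property for large $j$: if $\xi_j(x)\in K$, then the disc of radius $\rho$ about $x$ lies in $U_j$, and $|\xi_j-\xi_j(x)|<\eta$ on it. Otherwise properness would give $x_j,y_j\in U_j$ with $y_j-x_j\to0$, $\xi_j(x_j)\in K$ and $|\xi_j(y_j)-\xi_j(x_j)|=\eta$. In the limit, (8) would contradict the strict convexity of $b$.

Extend $\xi_j$ by $\infty$ off $U_j$. These maps from $\mathbf R^2$ to the one-point compactification of $\Omega$ are thus equicontinuous.

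Fix $o\in\Omega$. By the area bound, $\xi_j^{-1}(o)$ is covered by a bounded number of discs of fixed radius. Along a subsequence, it spl splits into clusters of bounded diameter whose mutual distances tend to infinity. One cluster carries a negative local degree. Translate it to a bounded position, extract a locally uniform limit $\xi$, and put $U:=\xi^{-1}(\Omega)$.

We have $|U|\le\liminf|U_j|$. The closed set $\xi^{-1}(K)$ has its $\rho$-neighborhood in $U$, so it is bounded, and $\xi$ is proper. The degree of $\xi$ is the local degree of the cluster for large $j$. The other conditions pass to the limit, since $\nabla b_j\to\nabla b$ locally uniformly. ∎

A *model* is a kernel $b$ such that $b-q$ has compact support in $D$. Let $\alpha$ be the supremum of $\mathcal A(b,D)$ over all models. A $q$-sheet is locally $1$-Lipschitz, so $\alpha\ge1$.

**LEMMA 5.3.** *Let $b$ be a model, $\alpha'<\alpha$ and $\eta>0$. There is a model $\tilde b$ with $|\tilde b-b|\le\eta$, and there are finitely many disjoint ellipses $\Omega_i\subset D$ with $\mathcal A(\tilde b,\Omega_i)>\alpha'$. These ellipses have diameter at most $\eta$ and total area at least $\pi-\eta$.*

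PROOF. Take a model $q+\psi$ with $\mathcal A(q+\psi,D)>\alpha'$. For $c\in D$ put $M:=D^2b(c)^{-1/2}$, and add $\rho^2\psi(M^{-1}(\xi-c)/\rho)$ to $b$. This changes $b$ only in the ellipse $c+\rho MD$.

After affine normalization, the new function tends to $q+\psi$ in $C^2_{\rm loc}$ as $\rho\to0$. For small $\rho$ it is therefore a kernel, and by Lemma 5.2 it has $\mathcal A>\alpha'$ on the ellipse. Apply Vitali's covering theorem to these ellipses, and add the corresponding perturbations. ∎

**PROPOSITION 5.4.** *One has $\alpha=\infty$.*

PROOF. Suppose that $\alpha<\infty$, and let $b$ be any model. Apply Lemma 5.3 with $\alpha'\to\alpha$ and $\eta\to0$, obtaining models $b_j\to b$. They admit sheets $\xi_j$ over $D$ of negative degree and area at most $\alpha\pi+1/j$. Lemma 5.2 gives a limit $b$-sheet $\xi:U\to D$ of negative degree, with $|U|\le\alpha\pi$.

Put $M:=D^2b(\xi(x))$. Expanding (8) shows that $\xi$ is locally Lipschitz and that $\langle M\,d\xi\,v,d\xi\,v\rangle\le\langle Mv,v\rangle$ a.e. Moreover, $M\,d\xi$ is symmetric. So $d\xi$ is bounded and has real eigenvalues $\mu_1,\mu_2\in[-1,1]$.

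We claim that $J:=\mu_1\mu_2\ge-1/\alpha$. Let $\xi$ be differentiable at $x_0$, with $J(x_0)<0$. Fix $\vartheta<1$, put $K:=x_0+rD$, and let $Y:=\xi(x_0)+d\xi(x_0)(\vartheta rD)$. For small $r$ and large $j$, the set $\xi_j(\partial K)$ misses $Y$, and $\xi_j|_K$ has degree $-1$ over $Y$.

Each ellipse $\Omega_i\subset Y$ from Lemma 5.3 thus yields a sheet of negative degree inside $K$. The domains of these sheets are disjoint. Adding their areas and letting $j\to\infty$, we get
$$|K|\ge\alpha|Y|=\alpha\vartheta^2|J(x_0)|\,|K|.$$
This proves the claim. It follows that
$$-\pi\ge\pi\deg\xi=\int_UJ\ge-|U|/\alpha\ge-\pi.$$
Hence $\deg\xi=-1$ and $J=-1/\alpha$ a.e. By (R), applied after a reflection, $\xi$ has a locally Lipschitz inverse.

Let $H$ be the convex conjugate of $b$. The map $\xi^{-1}\circ\nabla H$ on $D$ has the symmetric derivative $(M\,d\xi)^{-1}$, so it is the gradient of a function $h$. The eigenvalues of $D^2h$ relative to $D^2H$ are $1/\mu_1$ and $1/\mu_2$. Their product is $-\alpha$, and their absolute values are at most $\alpha$. Therefore the functions $g_\pm:=H\pm h/\alpha$ are convex, and
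$$g_++g_-=2H,\qquad \det D^2g_++\det D^2g_-=2(1-1/\alpha)\det D^2H.\tag{9}$$

We now vary the model. Let $\Delta\subset D/8$ be a triangle with $0$ in its interior. The function $\max(q,\sigma_\Delta)$ equals $\sigma_\Delta$ near $0$ and equals $q$ off $D/4$. It is a uniform limit of conjugates of models: mollify it radially, subtract the constant thereby added to $q$, and take a convex combination with $q$ having small weight on $q$.

For each of these conjugates take $g_\pm$ as in (9). Transfer an affine function between them so that $g_+$ and $\nabla g_+$ vanish at $0$. Both are then locally uniformly bounded. A subsequence converges to convex functions whose sum is $2\sigma_\Delta$ near $0$.

Near $0$, each limit is affine on the three sectors where $\sigma_\Delta$ is linear. So it has the form $l_\pm\sigma_\Delta+\text{affine}$, with $l_++l_-=2$. Monge–Ampère measures converge weakly under locally uniform convergence of convex functions. Comparing the masses at $0$ in the limit of (9) gives
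$$l_+^2+l_-^2=2(1-1/\alpha)<2,$$
which is incompatible with $l_++l_-=2$. ∎

**THEOREM 5.5.** *There is a centrally symmetric convex body $B\subset\mathbf R^3$ with $C^\infty$ boundary, whose Gauss curvature is positive except at two antipodal points, with the following property. For every $\varepsilon>0$, each boundary component of a compact doubly $\varepsilon B$-regular set has genus at most one. In particular, $B$ does not allow double regularization.*

PROOF. For $m\ge1$ put
$$S_m:=\{\xi:3^{-m}\le\xi_1\le2\cdot3^{-m},\ |\xi_2|\le\xi_1\},\qquad S:=\{0\}\cup\bigcup_m S_m.$$
Every point outside the compact set $S$ lies on two distinct lines missing $S$. So a rapidly convergent sum of smooth convex functions of one linear form gives a $C^\infty$ function $f_0$ whose Hessian vanishes on $S$ and is positive definite elsewhere.

Choose discs $D_m=c_m+\rho_mD\subset S_m$. By Proposition 5.4 there are models $b_m$ with $\mathcal A(b_m,D)\,|D_m|\ge m$. Take cutoffs $\chi_m$ with disjoint supports, equal to $1$ near $S_m$ and supported close to $S_m$. Put
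$$f(\xi):=f_0(\xi)+\sum_m\delta_m\chi_m(\xi)\,b_m\big((\xi-c_m)/\rho_m\big).$$
If the $\delta_m>0$ are small enough, $f$ is $C^\infty$ and has positive definite Hessian off $0$. Since $f_0$ is affine on $D_m$, every $f$-sheet of negative degree over $D_m$ has area at least $m$. Subtracting an affine function, we assume that $f$ and $\nabla f$ vanish at $0$. Then $f$ is coercive.

Let $\mu$ be smooth, even and convex, with $\mu(s)=|s|$ for $|s|\ge1$ and $\mu''>0$ on $(-1,1)$. For a large constant $L$, let $B$ be the set of $(\xi,z)\in\mathbf R^2\times\mathbf R$ such that
$$\frac{f(\xi)+f(-\xi)}2+\mu\Big(\frac{f(\xi)-f(-\xi)}2-z\Big)\le L.$$
This is a smooth symmetric convex body. Over $D$, its boundary consists of the graphs $z=f(\xi)-L$ and $z=L-f(-\xi)$. For $\xi\ne0$, the Hessian of the defining function is positive on nonvertical vectors. A vertical vector is tangent only where $\mu'=0$, and there $\mu''>0$. So the curvature is positive except at $(0,\pm L)$.

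Let $E$ be compact and doubly $\varepsilon B$-regular. By scaling we take $\varepsilon=1$. By Blaschke's rolling theorem [17], $B$ is a union of Euclidean balls of a fixed radius, so $\partial E$ is $C^{1,1}$. Suppose that a component $\Sigma$ has genus $g\ge2$. Its Gauss map $\nu$ then has degree $1-g<0$.

Let $Z:=\{x\in\Sigma:\nu(x)=(0,0,-1)\}$. The critical values of a $C^{1,1}$ function of two variables form a null set [1]. Hence the heights of the points of $Z$ form a totally disconnected compact set. Vertical projection is injective on each horizontal section of $Z$ and is a local homeomorphism there. It is thus injective on a neighborhood of that section in $\Sigma$. Consequently $Z$ is covered by finitely many disjoint open subsets of $\Sigma$, each the graph of a function of oscillation less than $1$, with $E$ locally above it.

Let $\Sigma_m$ be the set of points where $\nu$ is a positive multiple of $(\nabla f(\xi),-1)$ for some $\xi\in D_m$. For large $m$ it lies in the union of these graphs. On its intersection with one of them, $\nu$ has negative degree. Write this intersection as the graph of $u:U\to\mathbf R$. Then $\xi:=(\nabla f)^{-1}\circ\nabla u$ is a proper map from $U$ to $D_m$ of negative degree.

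Let us check (8). Take $x,y\in U$, and let $c,w$ be as in Definition 5.1, with $c\pm w\in D_m$. The translate of $B$ inside $E$ through $(x,u(x))$ has lower boundary
$$\zeta\mapsto u(x)+f(\xi(x)+\zeta-x)-f(\xi(x)).$$
The translate inside $E^*$ through $(y,u(y))$ has upper boundary
$$\zeta\mapsto u(y)-f(\xi(y)-\zeta+y)+f(\xi(y)).$$
Choose $\zeta$ so that both variable arguments of $f$ equal $c+w$. The two bodies have disjoint interiors. Since $L$ is large and $|u(x)-u(y)|<1$, the first lies above the second on the vertical line at $\zeta$. Hence
$$u(y)-u(x)\le2f(c+w)-f(\xi(x))-f(\xi(y)).$$
Exchanging $x$ and $y$ and adding gives (8). So $\xi$ is a sheet, and $\operatorname{area}(\Sigma)\ge|U|\ge m$ for all large $m$. This is absurd.

Finally, let $A$ be a figure eight and $O$ an open regular neighborhood of it. Suppose that $A\subset\operatorname{int}E$ and $E\subset O$. The outer boundary of the component of $E$ containing $A$ encloses a solid lying between $A$ and $O$. The isomorphism $H_1(A)\to H_1(O)$ factors through the first homology of this solid. Its boundary therefore has genus at least two, so $E$ cannot be doubly $\varepsilon B$-regular. ∎

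## 6. Convergence and comparisons with other processes

Definition 2.1, applied to shrinking neighborhoods, gives the following consequence of Theorems 3.3 and 4.3.

**COROLLARY 6.1.** *Let $B$ be a subanalytic convex body in $\mathbf R^3$, or a convex body of arrangement type in $\mathbf R^n$. Then every nonempty compact set is the Pompeiu–Hausdorff limit of a decreasing sequence of compact neighborhoods, the $j$-th of which is doubly $\varepsilon_jB$-regular for some $\varepsilon_j>0$.*

The processes of Lasry and Lions [10], Benoist [4] and Clarke, Ledyaev and Stern [7] are given by formulas that alternate enlargements and erosions. Our constructions involve choices, and we obtain no estimate of $\varepsilon_j$. Theorem 5.5 shows that no process, whatever its form, can give the conclusion of Corollary 6.1 for all smooth strictly convex norms.

Two-sided rolling conditions also occur in anisotropic mean curvature flow, where $B$ is the Wulff shape. Convex sets are treated in [2]. In the plane, Chambolle and Novaga [6, Lemma 1] erase a set and then its complement in order to transfer the condition from one anisotropy to another.

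The map $\xi$ of Theorem 3.3 is a Lipschitz Cahn–Hoffman field, as required in the theory of Bellettini, Novaga and Paolini [3]. The case $X=\mathrm{id}$ of Lemma 2.2 is familiar in that setting. Giga and Požár [9] approximate arbitrary bounded sets, for general anisotropies, by sets carrying a Cahn–Hoffman field with square integrable divergence. For every crystalline anisotropy, Theorem 3.3 provides a smooth boundary and a Lipschitz field. No Lipschitz field is claimed in Theorem 4.3.

The use in section 3 of attainable sets for a slightly enlarged cone field comes from Conley theory; see Bernard and Suhr [5]. Describing saddles by nonconvex support functions is the point of view of the theory of hedgehogs [13]. Schneider [18] has shown that differences of typical convex bodies are highly singular. The last step of Proposition 5.4 is the classical indecomposability of the triangle [17].
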